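# SHARP DECODER-FREE GENERALIZATION ANALYSIS FOR AUTOENCODERS UNDER EVERY BOUNDED LOSS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recent analyses of vector-quantized VAEs propose that the encoder alone governs generalization, however large the decoder is. These analyses require discrete latent variables and the squared loss. We determine how far the proposal holds for every bounded loss and every latent space, with upper and lower bounds that match up to universal constants. We measure an encoder class by a dimension $V$ that records how fast its aggregated posteriors converge. With $n$ samples, a learned deterministic quantizer followed by any decoder generalizes, in the worst case, like a constant decoder with $n/V$ samples. The proof rests on a new covering theorem for partitions that has no logarithmic dependence on the number of codes. For stochastic encoders, the worst-case gap is instead determined by how well the loss can be approximated by Hilbert-space inner products. The two answers agree for the squared loss and can otherwise be far apart. For the maximum-coordinate error in dimension $d$, the sample requirements are $\Theta(dV)$ and $e^{\Theta(\sqrt d)}V$, respectively. We also derive an encoder-only mutual information bound and a guarantee for data generation.

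## 1 INTRODUCTION

An autoencoder compresses an input into a latent variable and reconstructs the input from it. Its decoder is often a very large network, so generalization bounds that charge for the decoder's parameters say little about it. A natural goal is a *decoder-free* theory, in which the latent representation accounts for the whole gap between training and test loss.

The manuscript *Information-Theoretic Generalization Analysis for Vector-Quantized VAEs*, cited below as [IT-VQ], pursues this goal; see Futami & Fujisawa (2025) for its published version. Its proof expands the squared loss into an inner product and sums over a finite codebook. It leaves other losses and continuous latent variables open.

Behind these two restrictions lies a basic question. Suppose that the encoder generalizes, in the sense that training and test inputs have almost the same distribution of latent codes. For which losses must every decoder then generalize, and at what rate? This paper answers that question.

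### 1.1 RELATED WORK

Information-theoretic analysis with supersamples (Steinke & Zakynthinou, 2020) was used by Sefidgaran et al. (2023) to obtain decoder-free bounds for classification, and by [IT-VQ] for the VQ-VAE of van den Oord et al. (2017). Other analyses of VAEs fix the decoder (Mbacke et al., 2023) or pay for it (Chérief-Abdellatif et al., 2022; Chen et al., 2025). Sharp rates are known for $k$-means (Cao et al., 2026), where the loss is quadratic and the decoder determines the encoder.

Generic tools for composed classes lose factors that depend on the number $K$ of codes. Vector contraction (Maurer, 2016; Foster & Rakhlin, 2019) can lose $\sqrt K$. Multiclass counting arguments lose $\log K$ in the sample size (Ben-David et al., 1995; Haussler & Long, 1995). Our covering theorem extends that of Haussler (1995) from sets to partitions. It differs from approximation of a VC class by a single partition (Adams & Nobel, 2012) in that the number of cells must stay linear in the dimension.

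Our stochastic analysis uses Grothendieck's inequality and the factorization norm $\gamma_2$ (Pisier, 2012; Linial & Shraibman, 2009). The matrices in our lower bound are, after normalization, those that Pisier (2010) uses to define uniformly curved Banach spaces. We turn them into encoder classes.

### 1.2 OUR CONTRIBUTIONS

For every bounded loss, we determine the worst-case gap of deterministic encoders (Theorem 1). The main ingredient is a structural result: a class of quantizers of dimension $V$ is approximately refined by $e^{O(V)}$ fixed quantizers with $O(V)$ cells each (Theorem 2). We then determine the worst-case gap of stochastic encoders with arbitrary latent spaces, including a lower bound against all learning algorithms (Theorem 3).

These results characterize the losses that admit a decoder-free theory, and they separate the two kinds of encoder (Corollary 1). The stochastic upper bound has an algorithm-dependent form (Theorem 4), and both upper bounds yield data generation guarantees (Theorem 5).

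## 2 PRELIMINARIES

We write $[n]=\{1,\dots,n\}$. The symbols $\sigma_1,\sigma_2,\dots$ denote independent uniform signs, and $e_z$ is a standard basis vector. For a signed measure, $\|\cdot\|_1$ is the total variation norm. For a matrix, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms and $\|\cdot\|_F$ is the Frobenius norm. The letter $C$ denotes a universal constant, and $C_\varepsilon$ a constant depending only on $\varepsilon$. Singletons and the suprema below are assumed measurable.

### 2.1 SETTINGS OF THE ENCODER–DECODER MODEL

Let $l:\mathcal X\times\mathcal Y\to[0,1]$ be a loss. An encoder is a Markov kernel $q(\cdot|x)$ from $\mathcal X$ to a latent space $\mathcal Z$. A decoder is any measurable map $g:\mathcal Z\to\mathcal Y$. The reconstruction loss is
$$l_{q,g}(x)=\int l(x,g(z))\,q(dz|x).$$
An encoder is *deterministic* if $q(\cdot|x)=\delta_{f(x)}$, as in the original VQ-VAE. The level sets of $f$ are its *cells*. A *softmax encoder* has $q(j|x)\propto\exp(-\beta\|f(x)-c_j\|^2)$ for a finite codebook $(c_j)$.

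Let $S$ consist of $n$ independent draws from $\mathcal D$. Write $L$ and $\hat L_S$ for the population and empirical means of $l_{q,g}$. For an encoder class $\mathcal Q$, define
$$\mathrm{gen}(n,\mathcal Q)=\sup\big|\mathbb E[L(\hat q,\hat g)-\hat L_S(\hat q,\hat g)]\big|.$$
The supremum is over all $\mathcal D$ and all randomized algorithms that return an encoder $\hat q\in\mathcal Q$ and an arbitrary decoder $\hat g$.

The next assumption is used only for lower bounds.

**Assumption 1.** *For every $x$, every finite $Y_0\subset\mathcal Y$ and every $\eta>0$, infinitely many $x'$ satisfy $\max_{y\in Y_0}|l(x',y)-l(x,y)|\le\eta$.*

It holds if $l$ is continuous in $x$ on a metric space without isolated points. It also holds for any loss once inputs carry an integer tag that the loss ignores.

### 2.2 THE DIMENSION OF AN ENCODER CLASS

Define
$$V(\mathcal Q)=\sup_{m\ge1}\ \sup_{x_1,\dots,x_m}\frac1m\Big(\mathbb E\sup_{q\in\mathcal Q}\Big\|\sum_{i=1}^m\sigma_i\,q(\cdot|x_i)\Big\|_1\Big)^2 .$$
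This quantity involves neither the loss nor the decoder. Let $q_S=\frac1n\sum_iq(\cdot|S_i)$ and $q_{\mathcal D}=\mathbb E_Xq(\cdot|X)$ be the aggregated posteriors. Symmetrization gives
$$\mathbb E\sup_{q\in\mathcal Q}\|q_S-q_{\mathcal D}\|_1\le2\sqrt{V(\mathcal Q)/n}.\tag{1}$$
Up to constants, $V(\mathcal Q)$ is the least number, at least one, for which (1) always holds (Appendix A). Corollary 1 shows that it also measures decoder-free sample complexity under the squared loss, for every individual class.

For deterministic encoders, let $v$ be the VC dimension of the sets $f^{-1}(B)$, that is, of the unions of cells. Then $v\le V(\mathcal Q)\le Cv$. In particular, $K$ codes and Natarajan dimension $d_N$ give $V(\mathcal Q)\le C(K+d_N\log K)$, by the growth bound of Haussler & Long (1995).

The dimension can also be finite for continuous latent variables. If the density class $\{x\mapsto q(z|x)\}$ has pseudo-dimension at most $p\geq1$ for each $z$, then Dudley's bound at each $z$ gives $V(\mathcal Q)\le Cp\,(\int\sup_{q,x}q(z|x)\,dz)^2$. The integral is finite for Gaussian encoders with bounded means and fixed variance.

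## 3 GENERALIZATION UNDER AN ARBITRARY RECONSTRUCTION LOSS

### 3.1 THE GENERALIZATION ERROR OF DETERMINISTIC ENCODERS

A constant decoder outputs one point $y$. Its worst-case Rademacher complexity on $m$ samples is
$$R_l(m)=\sup_{x_1,\dots,x_m}\mathbb E\sup_{y\in\mathcal Y}\frac1m\sum_{i=1}^m\sigma_i\,l(x_i,y).$$
Our first main result is proved in Appendix C.

**Theorem 1.** *Let $2\le V\le n$ be integers. For every loss $l$ and every class $\mathcal Q$ of deterministic encoders with $V(\mathcal Q)\le V$,*
$$\mathrm{gen}(n,\mathcal Q)\le C\,R_l(\lceil n/V\rceil).$$
*Under Assumption 1, some such class, consisting of one encoder with $V$ cells, has $\mathrm{gen}(n,\mathcal Q)\ge R_l(\lceil n/V\rceil)/40$.*

Thus learning the quantizer together with the decoder costs only a constant factor over the worst fixed quantizer of the same dimension. No convexity or continuity of the loss is needed.

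The difficulty is that a class of dimension $V$ can contain $e^{\Omega(V\log V)}$ well-separated partitions. A union bound over them adds $\sqrt{V\log V/n}$, which can be large even when $V/n$ is small. The next theorem, proved in Appendix B, shows that the decoder can absorb the extra $\log V$.

**Theorem 2.** *Let $\varepsilon\in(0,1)$. Let $\mathcal F$ be a class of maps on a finite set $I$ whose unions of cells have VC dimension at most $V$. There is a list of at most $e^{C_\varepsilon V}$ partitions of $I$, each with at most $C_\varepsilon V$ cells, with the following property. Every $f\in\mathcal F$ agrees, outside at most $\varepsilon|I|$ points, with a map that is constant on the cells of some listed partition.*

The proof first places the cell indicators of $f$ near a subspace of dimension $O(V)$. It then repeatedly extracts groups of points that share a code, halving the dimension each time. The costs of these rounds form a convergent series.

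### 3.2 THE GENERALIZATION ERROR OF STOCHASTIC ENCODERS

For a finite matrix $k$, let $\gamma_2(k)$ be the minimum of $\max_x\|u_x\|\max_y\|v_y\|$ over Hilbert-space factorizations $k(x,y)=\langle u_x,v_y\rangle$. Define
$$\kappa_l(t)=\sup_{X_0,Y_0\text{ finite}}\ \min_{a,k}\Big\{\max_{x\in X_0,\,y\in Y_0}|l(x,y)-a(x)-k(x,y)|+t\,\gamma_2(k)\Big\}.\tag{2}$$
The function $a$ is free because it does not affect the expected gap. Our second main result is proved in Appendix D.

**Theorem 3.** *For every loss $l$, every latent space and every encoder class $\mathcal Q$,*
$$\mathrm{gen}(n,\mathcal Q)\le4\,\kappa_l\big(\sqrt{V(\mathcal Q)/n}\big).$$
*Conversely, suppose Assumption 1 holds and $t\in(0,1]$. For all $n\ge n_0(l,t)$, there is a class $\mathcal Q$ of softmax encoders with $V(\mathcal Q)\le t^2n$ and*
$$\mathrm{gen}(n,\mathcal Q)\ge\kappa_l(t)/13 .$$
*Moreover, there is a fixed decoder $g$ such that every algorithm returning $\hat q\in\mathcal Q$ has, for some $\mathcal D$,*
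$$\mathbb E L(\hat q,g)-\min_{q\in\mathcal Q}L(q,g)\ge\kappa_l(t)/13 .$$

The inner-product expansion used in [IT-VQ] is therefore necessary, up to approximation, for any bound in terms of $V/n$. The last assertion also gives a precise sense in which decoder capacity is irrelevant: a single known decoder already attains the worst case over all decoders.

The upper bound has an information-theoretic form. Draw a supersample $\tilde X\in\mathcal X^{n\times2}$, and let uniform bits $U$ select one training entry in each row. After training, choose one of the $2n$ positions $N$ uniformly. Let $T$ indicate whether it was a training position, and draw $Z\sim\hat q(\cdot|\tilde X_N)$. Put
$$I_*=\mathbb E_{\tilde X}\max_{u\in\{\pm1\}^{n\times2}}I^{\tilde X}(T;\,Z,u_N\mid\hat q,U),$$
where $I^{\tilde X}$ is conditional mutual information for the given supersample. This measures the membership information in one latent code and one side bit, where the side bit is fixed before $U$ is drawn.

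**Theorem 4.** *Every algorithm satisfies $|\mathbb E[L-\hat L_S]|\le6\,\kappa_l(\sqrt{I_*})$. If $\hat q\in\mathcal Q$, then $I_*\le2\sqrt{V(\mathcal Q)/n}$.*

### 3.3 DISCUSSION ABOUT THE CHOICE OF THE LOSS

Under Assumption 1, Theorems 1 and 3 say exactly when $V/n\to0$ forces the gap to vanish.

- For deterministic encoders, this happens if and only if $R_l(m)\to0$, that is, if constant decoders generalize.
- For stochastic encoders, it happens if and only if $\kappa_l(t)\to0$ as $t\to0$, that is, if the loss is uniformly approximable by bounded inner products.

Call the *price* of a loss the infimum of the $M\geq1$ such that $n\ge MV$ guarantees $\mathrm{gen}(n,\mathcal Q)\le\varepsilon$, for all integers $V\ge2$ and all classes with $V(\mathcal Q)\le V$. The following is proved in Appendix E.

**Corollary 1.** *Fix $\varepsilon\le1/400$. With constants depending only on $\varepsilon$, the prices are as follows.*

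| Loss | Deterministic | Stochastic |
|---|---|---|
| $\Vert\psi(x)-\psi(y)\Vert^2\le1$, with $\psi$ Hilbert-valued | $\Theta(1)$ | $\Theta(1)$ |
| $\Vert x-y\Vert_\infty$ on $[0,1]^d$ | $\Theta(d)$ | $e^{\Theta(\sqrt d)}$ |
| $\mathbb 1\{x-y\notin[-1,1)\}$ on $\mathbb R$ | $\Theta(1)$ | $\infty$ |

*In the first row, $\mathrm{gen}(n,\mathcal Q)\le13\sqrt{V(\mathcal Q)/n}$. For the squared loss on a Euclidean ball of diameter one, $V(\mathcal Q)$ and $1+\sup_n n\,\mathrm{gen}(n,\mathcal Q)^2$ agree up to universal factors, for every $\mathcal Q$.*

The first row contains the squared loss and squared perceptual losses with fixed features. It also contains the mean absolute error on $[0,1]^d$, since $|x-y|=\int_0^1(\mathbb 1_{s<x}-\mathbb 1_{s<y})^2ds$. The other two rows are the criteria of error-bounded compression and of excess-distortion probability.

These separations compare classes of equal dimension. They are consistent with the observation in [IT-VQ] that noise can help, because passing the latent variable through a fixed channel cannot increase $V$.

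### 3.4 COMPARISON WITH EARLIER BOUNDS

Corollary 1 extends decoder-free analysis of the squared loss to continuous latent variables. It gives the optimal rate, without the empirical KL term of Theorem 2 in [IT-VQ].

It also shows that the Natarajan dimension cannot replace $V$. Theorem 3 and Eq. (21) of [IT-VQ] together would give a gap of order $\sqrt{d_N\log(Kn)/n}$. Let $\mathcal D$ be uniform on $K=2n$ orthonormal vectors, and fix an encoder that separates them, so that $d_N\le1$. Let the decoder return the training point for each observed code and zero otherwise. The expected gap is $(1-\frac1{2n})^n\ge\frac12$, so those two statements cannot both hold. The dimension $V$ accounts for this example, since it is at least the number of cells.

## 4 DATA GENERATION GUARANTEE UNDER AN ARBITRARY LOSS

New data are generated by decoding a draw from a prior $\hat p$, which may itself be learned. Let $\mathrm{OT}_l$ be the optimal transport cost for $l$. For the squared loss it is $W_2^2$. The next result combines our bounds with the coupling behind Wasserstein autoencoders (Tolstikhin et al., 2018). Its proof is in Appendix F.

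**Theorem 5.** *Every algorithm returning $\hat q\in\mathcal Q$, a decoder $\hat g$ and a prior $\hat p$ satisfies*
$$\mathbb E\,\mathrm{OT}_l(\mathcal D,\hat g\#\hat p)\le\mathbb E\Big[\hat L_S+\tfrac12\|\hat q_S-\hat p\|_1\Big]+\mathrm{gen}(n,\mathcal Q)+\sqrt{V(\mathcal Q)/n}.$$

For the squared loss, the last two terms total at most $14\sqrt{V(\mathcal Q)/n}$. The prior term vanishes when the prior fits the aggregated posterior. By contrast, the per-example KL term in Theorem 5 of [IT-VQ] vanishes only when the encoder ignores its training inputs.

## 5 CONCLUSION AND LIMITATIONS

For every bounded loss, we have determined what generalization of the latent distribution implies for reconstruction. For deterministic quantizers the answer is the complexity of a constant decoder. For stochastic encoders it is the approximate factorization norm of the loss.

The lower bounds are worst-case statements. The one in Theorem 3 needs large $n$ at a fixed ratio $V/n$, and it uses encoders with $n$ free bits. Particular architectures can do better. We have not optimized the constant in Theorem 1, and it is large. Finally, a multi-token quantizer can have far more cells than samples. The lower bound in Theorem 1 shows that an analysis of this regime must restrict the decoder or the data.

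## REFERENCES

[IT-VQ] Information-theoretic generalization analysis for vector-quantized VAEs. Manuscript.

S. Aaronson, A. Ambainis. Quantum search of spatial regions. *Theory of Computing*, 2005.

T. Adams, A. Nobel. Uniform approximation of Vapnik–Chervonenkis classes. *Bernoulli*, 2012.

S. Ben-David, N. Cesa-Bianchi, D. Haussler, P. Long. Characterizations of learnability for classes of $\{0,\dots,n\}$-valued functions. *JCSS*, 1995.

Y. Cao, H. Qi, H. Wang. Optimal rates for learning $k$-means. arXiv:2612.45100, 2026.

M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. *ICALP*, 2002.

Q. Chen, J. Zhu, F. Shkurti. Generalization in VAE and diffusion models: a unified information-theoretic analysis. *ICLR*, 2025.

B.-E. Chérief-Abdellatif, Y. Shi, A. Doucet, B. Guedj. On PAC-Bayesian reconstruction guarantees for VAEs. *AISTATS*, 2022.

P. Drineas, M. Mahoney, S. Muthukrishnan. Sampling algorithms for $\ell_2$ regression and applications. *SODA*, 2006.

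J. Forster, N. Schmitt, H. U. Simon, T. Suttorp. Estimating the optimal margins of embeddings in Euclidean half spaces. *Machine Learning*, 2003.

D. Foster, A. Rakhlin. $\ell_\infty$ vector contraction for Rademacher complexity. arXiv:1911.06468, 2019.

F. Futami, M. Fujisawa. Information-theoretic generalization analysis for VQ-VAEs: a role of latent variables. *NeurIPS*, 2025.

D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *JCTA*, 1995.

D. Haussler, P. Long. A generalization of Sauer's lemma. *JCTA*, 1995.

N. Linial, A. Shraibman. Lower bounds in communication complexity based on factorization norms. *Random Structures & Algorithms*, 2009.

A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.

S. D. Mbacke, F. Clerc, P. Germain. Statistical guarantees for variational autoencoders using PAC-Bayesian theory. *NeurIPS*, 2023.

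M. Meyer, M. Woodroofe. On the degrees of freedom in shape-restricted regression. *Annals of Statistics*, 2000.

G. Pisier. Complex interpolation between Hilbert, Banach and operator spaces. *Memoirs AMS*, 2010; arXiv:0802.0476.

G. Pisier. Grothendieck's theorem, past and present. *Bulletin AMS*, 2012.

A. Razborov. Quantum communication complexity of symmetric predicates. *Izvestiya: Mathematics*, 2003.

M. Sefidgaran, A. Zaidi, P. Krasnowski. Minimum description length and generalization guarantees for representation learning. *NeurIPS*, 2023.

T. Steinke, L. Zakynthinou. Reasoning about generalization via conditional mutual information. *COLT*, 2020.

I. Tolstikhin, O. Bousquet, S. Gelly, B. Schölkopf. Wasserstein auto-encoders. *ICLR*, 2018.

A. van den Oord, O. Vinyals, K. Kavukcuoglu. Neural discrete representation learning. *NeurIPS*, 2017.

## A AUXILIARY FACTS

**(F1) Symmetrization.** We have
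$$\mathrm{gen}(n,\mathcal Q)\le\frac2n\sup_{x_1,\dots,x_n}\mathbb E\sup_{q,g}\sum_i\sigma_il_{q,g}(x_i).$$

**(F2) Thinning.** Deleting terms from $\mathbb E\sup_a\sum_i\sigma_ia_i$ cannot increase it. Retaining each term with probability $p$, independently of the signs, leaves at least $p$ times its value. Both claims follow from Jensen's inequality, and the retention events may depend on each other.

**(F3) VC classes** (Haussler, 1995). Let $M\subset\{\pm1\}^n$ have VC dimension at most $V$, where $V\geq1$. For $\delta\in(0,1]$, it has a Hamming $\delta n$-net of size at most $(C/\delta)^V$. By Dudley's bound, its Gaussian and Rademacher widths are at most $C_0\sqrt{Vn}$, with $C_0$ universal.

**(F4) Grothendieck's inequality** (see Pisier, 2012). Every finite real matrix $k$ can be written as $k(x,y)=K_G\gamma_2(k)\,\mathbb E[u_xs_y]$ for some random sign vectors $u,s$. Here $K_G<1.79$.

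**(F5) The dual norm** (Pisier, 2010, Proposition 1.2(i)). If $\gamma_2^*(\Gamma)\le t$, then $\Gamma_{xy}=t\lambda_xb_{xy}\mu_y$, where $\|\lambda\|_2,\|\mu\|_2\le1$ and $b$ has operator norm at most one. Setting $\alpha_x=\lambda_x^2$, we get $\sum_x\alpha_x\le1$ and
$$\|\Gamma^\top h\|_1\le t\Big(\sum_x\alpha_xh_x^2\Big)^{1/2}\quad\text{for all }h.$$

**Claims in Section 2.2.** For deterministic encoders,
$$\Big\|\sum_i\sigma_i\delta_{f(x_i)}\Big\|_1=\max_{s:\mathcal Z\to\{\pm1\}}\sum_i\sigma_is(f(x_i)).$$
A shattered set gives $v\le V(\mathcal Q)$, and (F3) gives $V(\mathcal Q)\le Cv$.

Next, suppose that the left side of (1) is at most $\sqrt{V'/n}$ for all $n$ and $\mathcal D$. Draw $X_1,\dots,X_m$ uniformly from a list $x_1,\dots,x_m$. Desymmetrization gives
$$\mathbb E\sup_q\Big\|\sum_i\sigma_iq(\cdot|X_i)\Big\|_1\le2\sqrt{V'm}+\sqrt m.$$
Each list position is drawn with probability at least $1/2$. Keeping its first draw and using (F2), we obtain
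$$\sqrt{V(\mathcal Q)}\le4\sqrt{V'}+2.\tag{3}$$

**Copies.** Each of our lower bounds involves finitely many inputs and reconstructions. Assumption 1 supplies any number of distinct *copies* of an input, whose losses on those reconstructions are within $\eta$ of the original. Treating the copies as exact changes every risk by at most $\eta$. We do so and let $\eta\to0$; the constants $40$ and $13$ leave room for this.

## B PROOF OF THEOREM 2

Let $I=[n]$. Points in distinct cells of one map are shattered, so every $f\in\mathcal F$ has at most $V$ cells. We relabel so that $f:[n]\to[V]$. The set
$$M=\{s\circ f:\ f\in\mathcal F,\ s\in\{\pm1\}^V\}$$
has VC dimension at most $V$. Let $\Phi_f\in\mathbb R^{n\times V}$ have rows $e_{f(i)}$, so that $\|\Phi_f\|_F^2=n$.

We construct a random partition whose law does not depend on $f$, and which works for each $f$ with probability at least $e^{-C_\varepsilon V}$.

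### B.1 Finding a subspace

**Lemma 1.** *For each $\eta\in(0,1)$, there is a random subspace $\mathcal E\subset\mathbb R^n$ of dimension at most $C_\eta V$ such that, for every $f\in\mathcal F$,*
$$\Pr\big(\|\Phi_f-P_{\mathcal E}\Phi_f\|_F^2\le\eta n\big)\ge e^{-C_\eta V}.$$
*Here $P_{\mathcal E}$ is the orthogonal projection onto $\mathcal E$.*

*Proof.* Fix $b\ge1$ and $\delta>0$, to be chosen below, and set $\lambda=\delta\sqrt{n/V}$. Let $\Pi$ be the Euclidean projection onto the polytope $b\operatorname{conv}M$. Let $\mathcal E(y)$ be the linear space parallel to the smallest face containing $\Pi(y)$. The map $\Pi$ is Lipschitz and piecewise affine, with Jacobian $P_{\mathcal E(y)}$ almost everywhere. We use Gaussian integration by parts, as Meyer & Woodroofe (2000) do for degrees of freedom.

Fix $f$, and take independent standard Gaussian vectors $G\in\mathbb R^V$ and $\xi\in\mathbb R^n$. Put $W=\Phi_fG$ and $Y=W+\lambda\xi$. Integration by parts in $\xi$, together with (F3), gives
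$$\mathbb E\dim\mathcal E(Y)=\lambda^{-1}\mathbb E\langle\xi,\Pi(Y)\rangle\le C_0bV/\delta.$$
Integration by parts in $G$ gives $\mathbb E\|P_{\mathcal E(Y)}\Phi_f\|_F^2=\mathbb E\langle W,\Pi(Y)\rangle$. Since $\mathbb E\|W\|^2=n$,
$$\mathbb E\|\Phi_f-P_{\mathcal E(Y)}\Phi_f\|_F^2=\mathbb E\langle W,W-\Pi(Y)\rangle\le\sqrt{n\,\mathbb E\|W-\Pi(Y)\|^2}.\tag{4}$$

Let $W'$ be $W$ with its entries clipped to $[-b,b]$. It is constant on the cells of $f$, so it lies in $b\operatorname{conv}M$. Expanding $\|Y-\Pi(Y)\|^2\le\|Y-W'\|^2$ yields
$$\|W-\Pi(Y)\|^2\le\|W-W'\|^2+2\lambda\langle\xi,\Pi(Y)-W'\rangle.$$
The right side has mean at most $n\big(\mathbb E(|G_1|-b)_+^2+2C_0b\delta\big)$. Choose $b$ large and then $\delta$ small, depending only on $\eta$, so that (4) is at most $\eta n/4$. By Markov's inequality, the set
$$\Omega_f=\big\{y:\ \dim\mathcal E(y)\le4C_0bV/\delta,\ \ \|\Phi_f-P_{\mathcal E(y)}\Phi_f\|_F^2\le\eta n\big\}$$
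contains $Y$ with probability at least $1/2$.

By convexity, the KL divergence of the law of $Y$ from that of $\lambda\xi$ is at most $\mathbb E\|W\|^2/(2\lambda^2)=V/(2\delta^2)$. Data processing then gives
$$\tfrac12\log\frac1{\Pr(\lambda\xi\in\Omega_f)}\le\frac V{2\delta^2}+\log2.$$
Take $\mathcal E=\mathcal E(\lambda\xi)$, replaced by $\{0\}$ if its dimension exceeds $4C_0bV/\delta$. ∎

### B.2 Halving the dimension

Given $f$ and a matrix $\Phi\in\mathbb R^{n\times V}$ with rows $\Phi_i$, call $i$ *$r$-good for $\Phi$* if $\|\Phi_i-e_{f(i)}\|\le r$.

**Lemma 2.** *Let $\mathcal E\subset\mathbb R^n$ have dimension $D\ge1$, and let $\theta\in(0,1/2]$. One can randomly draw at most $C\theta^{-4}D$ disjoint groups in $[n]$ and a subspace $\mathcal E'$ of dimension at most $D/2$, so that the following holds.*

*Fix any $f$, any $r\le1/4$, and any $\Phi$ with columns in $\mathcal E$ and $\|\Phi\|_F^2\le n$. With probability at least $\exp(-C\theta^{-11}D)$, there exist labels for the groups and a matrix $\Phi'$, with columns in $\mathcal E'$ and $\|\Phi'\|_F^2\le n$, such that all but $21\theta n$ of the indices $i$ that are $r$-good for $\Phi$ satisfy one of these conditions:*

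- *$i$ belongs to a group labeled $f(i)$;*
- *$i$ belongs to no group and is $(r+\sqrt\theta)$-good for $\Phi'$.*

*Proof.* Put $P=P_{\mathcal E}$, $\Lambda=\lceil20\theta^{-4}\rceil$ and $B=\lceil\Lambda^2/\theta^2\rceil$. Ratios with denominator zero are read as zero.

**Construction.** Consider the $n\times B$ matrices with columns in $\mathcal E$ and Frobenius norm at most $3\sqrt n$. Fix a $\theta\sqrt n$-net $\mathcal N$ of this ball, with $|\mathcal N|\le(1+6/\theta)^{BD}$.

1. Draw $\hat\Psi$ uniformly from $\mathcal N$. Give $i$ the color $c(i)=\arg\max_b|\hat\Psi_{ib}|$.
2. Independently draw anchors $a_1,\dots,a_{\Lambda D}$ with $\Pr(a_j=a)=P_{aa}/D$. This is leverage-score sampling (Drineas et al., 2006).
3. Independently link each $i$ to each $j$ with probability $P_{ia_j}^2/(P_{ii}P_{a_ja_j})$, which is at most one.
4. Put $i$ in group $j$ for the first linked $j$ with $c(a_j)=c(i)$, if there is one.
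5. Let $J_b$ be the coordinate projection onto the ungrouped indices of color $b$. Let $\mathcal E'$ be spanned by the left singular vectors of the matrices $J_bP$ with singular value above $\theta$. If its dimension exceeds $D/2$, replace it by $\{0\}$.

For $P_{ii}>0$, we have
$$\Pr(a_j=a\text{ and }i\text{ is linked to }j)=\frac{P_{ia}^2}{DP_{ii}}.\tag{5}$$
These probabilities sum over $a$ to $1/D$, because $P^2=P$.

**A planted experiment.** Draw a uniform map $h:[V]\to[B]$ and independent signs $\zeta_z$. Let $H\in\mathbb R^{V\times B}$ have rows $\zeta_ze_{h(z)}$; this is the sketch of Charikar et al. (2002). Run the construction with $\hat\Psi$ equal to the net point nearest to $\Phi H$.

We show that the conclusion then holds with probability at least $1/2$. It follows that some fixed net point succeeds with probability at least $1/2$ over the anchors and links. The actual construction therefore succeeds with probability at least $1/(2|\mathcal N|)\ge\exp(-C\theta^{-11}D)$.

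**Most colors are correct.** Since $\mathbb E\|\Phi H\|_F^2\le n$, we have $\|\Phi H\|_F\le3\sqrt n$ except with probability $1/9$. In that case, rounding to the net moves at most $9\theta^2n$ rows by more than $1/3$.

For an $r$-good index $i$, put $u=\Phi_i-e_{f(i)}$. Then $(\Phi H)_i=\pm e_{h(f(i))}+uH$. The variable $\|uH\|^2$ has mean $\|u\|^2\le1/16$ and variance at most $2\|u\|^4/B$. Hence it exceeds $1/8$ with probability at most $2/B$. Except with probability $1/10$, this happens for at most $20n/B\le\theta n$ good indices.

For every other good index whose row moved by at most $1/3$, the row $\hat\Psi_i$ is within $1/\sqrt8+1/3<1/\sqrt2$ of $\pm e_{h(f(i))}$. Such an index has the *correct* color $c(i)=h(f(i))$. At most $10\theta n$ good indices are therefore colored incorrectly.

**Groups are almost pure.** Let $N_{jz}$ count the indices linked to $j$ with $f(i)=z$, and put $N_j=\sum_zN_{jz}$. Define
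$$Q_j=\sum_{z\ne z'}N_{jz}N_{jz'}\mathbb 1\{h(z)=h(z')\}.$$
The links are independent of $h$, so $\mathbb E_hQ_j\le N_j^2/B$. By (5),
$$\mathbb E\sum_j\sqrt{Q_j}\le\Lambda n/\sqrt B\le\theta n.$$

Among the labels $z$ with $h(z)=c(a_j)$, give group $j$ one that maximizes $N_{jz}$; if there is none, label it arbitrarily. Let $w_*$ be this maximum and $w$ the sum of $N_{jz}$ over those labels. Then $Q_j\ge w(w-w_*)\ge(w-w_*)^2$. Thus at most $w-w_*\le\sqrt{Q_j}$ correctly colored members of group $j$ receive a wrong label. Except with probability $1/10$, their total number is at most $10\theta n$.

**The dimension drops.** Condition on the colors, and put
$$\beta_i=P_{ii}^{-1}\sum_{a:\,c(a)=c(i)}P_{ia}^2.$$
By (5), index $i$ is ungrouped with probability $(1-\beta_i/D)^{\Lambda D}\le e^{-\Lambda\beta_i}$. Therefore
$$\mathbb E\sum_b\|J_bPJ_b\|_F^2\le\sum_iP_{ii}\,\beta_ie^{-\Lambda\beta_i}\le D/\Lambda.$$
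Since $J_bPJ_b=(J_bP)(J_bP)^\top$, each singular value of $J_bP$ above $\theta$ contributes at least $\theta^4$ to this sum. The span in step 5 thus has expected dimension at most $D/20$. It is replaced by $\{0\}$ with probability at most $1/10$.

The four failure probabilities sum to less than $1/2$. Assume that none of the failures occurs.

**Ungrouped indices stay good.** Let $\Phi^\circ$ have columns $\Phi^\circ_{\cdot z}=J_{h(z)}\Phi_{\cdot z}$, and set $\Phi'=P_{\mathcal E'}\Phi^\circ$. Then $\|\Phi'\|_F\le\|\Phi\|_F$.

Suppose that $i$ is $r$-good, ungrouped and correctly colored. Passing from $\Phi_i$ to $\Phi_i^\circ$ only sets to zero some entries other than the entry $f(i)$. So $i$ is $r$-good for $\Phi^\circ$.

Moreover, $\Phi^\circ_{\cdot z}=J_{h(z)}P\,\Phi_{\cdot z}$ lies within $\theta\|\Phi_{\cdot z}\|$ of $\mathcal E'$. Hence $\|\Phi'-\Phi^\circ\|_F^2\le\theta^2n$, and at most $\theta n$ rows move by more than $\sqrt\theta$. The exceptional indices total at most $21\theta n$. ∎

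### B.3 Completing the proof

Set $\eta=\theta=\varepsilon/256$, and draw $\mathcal E_0$ by Lemma 1. In round $k=0,1,\dots$, apply Lemma 2 to $\mathcal E_k$ with $\theta_k=\theta/(k+1)^4$ to obtain $\mathcal E_{k+1}$. Stop when the subspace is zero. Assign each index to the first group that contains it, and put the remaining indices in one extra cell. Since $\dim\mathcal E_k\le2^{-k}C_\eta V$,
$$\sum_k\theta_k^{-11}\dim\mathcal E_k\le C_\varepsilon V.\tag{6}$$
In particular, the partition has at most $C_\varepsilon V$ cells.

Fix $f$. On the event of Lemma 1, all but $64\eta n$ indices are $1/8$-good for $P_{\mathcal E_0}\Phi_f$. Start from this matrix and feed the matrix $\Phi'$ of each successful round into the next round. The radii remain at most $1/8+\sum_k\sqrt{\theta_k}\le1/4$. By successive conditioning and (6), Lemma 1 and all the rounds succeed with probability at least $e^{-C_\varepsilon V}$.

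The last matrix is zero, so no index is good for it. Consequently, every initially good index that is never exceptional enters a group, and its first group has its label. The other indices number at most
$$64\eta n+21n\sum_k\theta_k\le\varepsilon n/2.$$

It remains to pass to a fixed list. By (F3), $M$ has an $\varepsilon n/(4V)$-net of size at most $(CV/\varepsilon)^V$. Associate with $f$ the $V$ net points nearest to the signed indicators of its cells. Maps with the same tuple differ on at most $\varepsilon n/2$ indices, and there are at most $N_0=(CV/\varepsilon)^{V^2}$ tuples.

Choose one representative for each tuple that occurs. Draw $\lceil e^{C_\varepsilon V}(1+\log N_0)\rceil$ independent partitions. By a union bound, with positive probability every representative is served by one of them. After enlarging $C_\varepsilon$, this is the required list. ∎

## C PROOF OF THEOREM 1

Put $\rho(m)=mR_l(m)$, $\rho(0)=0$ and $w=\lceil n/V\rceil$. Fix $y_0$ and replace $l(x,y)$ by $l(x,y)-l(x,y_0)$. This changes neither the expected gaps nor the Rademacher averages. Now $|l|\le\Delta$, where
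$$\Delta=\sup_{x,y,y'}|l(x,y)-l(x,y')|=2\rho(1).$$

The function $\rho$ is nondecreasing and subadditive. Repeating each point $j$ times, and using Jensen's inequality with $\mathbb E|\sigma_1+\dots+\sigma_j|\ge\sqrt{j/2}$, gives $\rho(jm)\ge\sqrt{j/2}\,\rho(m)$. Apply this with $j=\lfloor w/m\rfloor$ when $m\le w$, and use subadditivity when $m>w$. We obtain
$$\rho(m)\le2\rho(w)\big(\sqrt{m/w}+m/w\big),\qquad\Delta\le4\rho(w)/\sqrt w.\tag{7}$$

### C.1 A chain of partitions

Fix $x_1,\dots,x_n$, and regard the encoders as maps $f:[n]\to[V]$, as in Appendix B. Let $f_0$ be constant and $\pi_0$ the trivial partition. For each $f$ and $k\ge1$, we construct a set $A_k$, a partition $\pi_k$ and a map $f_k:[n]\to[V]$ with these properties:

1. $f_k$ differs from $f$ on at most $2^{-k}n$ indices.
2. $f_k=f_{k-1}$ outside $A_k$, and $|A_k|\le3\cdot2^{-k}n$.
3. $f_k$ is constant on the cells of $\pi_k$, of which there are at most $CVk$.
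4. As $f$ varies, $(A_1,\pi_1,\dots,A_k,\pi_k)$ takes at most $e^{CVk^2}$ values.

Put $u=2^{-k}n$ and $F=\{i:f(i)\ne f_{k-1}(i)\}$, so that $|F|\le2u$. By averaging, there are $s_1,\dots,s_4\in\{\pm1\}^V$ such that
$$F'=\{i:\ s_j(f(i))\ne s_j(f_{k-1}(i))\text{ for some }j\}\subset F$$
misses at most $|F|/16\le u/8$ points of $F$.

Approximate each $s_j\circ f$ by a point $m_j$ of a fixed $u/16$-net of $M$, and define
$$A_k=\{i:\ m_j(i)\ne s_j(f_{k-1}(i))\text{ for some }j\}.$$
Then $|A_k\triangle F'|\le u/4$. Hence $|A_k|\le3u$ and $|F\setminus A_k|\le3u/8$. The net has at most $e^{CVk}$ points, and each $s_j\circ f_{k-1}$ is a sign pattern on the cells of $\pi_{k-1}$. Given $\pi_{k-1}$, there are therefore at most $e^{CVk}$ possible sets $A_k$.

Apply Theorem 2 on $A_k$ with $\varepsilon=1/6$. It supplies one of $e^{CV}$ partitions of $A_k$, with at most $CV$ cells, and a map constant on those cells that differs from $f$ at no more than $u/2$ points. Use these on $A_k$, and keep $\pi_{k-1}$ and $f_{k-1}$ outside $A_k$. This defines $\pi_k$ and $f_k$, and all four properties follow. Once $2^k>n$, we have $f_k=f$.

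### C.2 Upper bound

For a partition $\pi$ and a set $A$, define
$$Z^\pm(\pi,A)=\sum_{B\in\pi}\ \sup_y\ \sum_{i\in B\cap A}\pm\sigma_i\,l(x_i,y).$$
Telescoping gives, for every $f$ and $g$,
$$\sum_i\sigma_il(x_i,g(f(i)))\le Z^+(\pi_0,[n])+\sum_{k\ge1}\big[Z^+(\pi_k,A_k)+Z^-(\pi_{k-1},A_k)\big].$$
The first term has mean at most $\rho(n)\le V\rho(w)$.

Fix a pair $(\pi,A)$ that occurs at level $k$. By (7), Cauchy–Schwarz and $n/w\le V$,
$$\mathbb EZ^\pm(\pi,A)\le\sum_{B\in\pi}\rho(|B\cap A|)\le2\rho(w)\Big(\sqrt{\frac{|\pi||A|}w}+\frac{|A|}w\Big)\le C\sqrt{k2^{-k}}\,V\rho(w).$$
Changing one sign in $A$ changes $Z^\pm$ by at most $2\Delta$. By the bounded differences inequality, maximizing over the $e^{CVk^2}$ pairs increases this bound by at most
$$C\Delta\sqrt{2^{-k}n\cdot Vk^2}\le Ck2^{-k/2}\,V\rho(w).$$
Both bounds are summable in $k$. The expected supremum over $f$ and $g$ is thus at most $CV\rho(w)$. Since $Vw\le2n$, (F1) proves the upper bound.

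### C.3 Lower bound

Choose $x_1,\dots,x_w$ that nearly attain $\rho(w)$, using finitely many reconstructions. Form $V-1$ cells, each containing a separate copy of these $w$ points. Let $\mathcal D$ spread mass $1/2$ uniformly over these $(V-1)w\le2n$ points. Put the other half on a point $*$ in the last cell, and always decode that cell to $y_0$. A single encoder with $V$ cells has dimension at most $V$, by Cauchy–Schwarz.

Let $S'$ be an independent sample. An algorithm may choose its decoder to maximize the gap of either sign, so
$$2\,\mathrm{gen}(n,\mathcal Q)\ge\mathbb E\sup_g(\hat L_{S'}-\hat L_S)=\frac1n\mathbb E\sup_g\sum_i\sigma_i\big(l_{q,g}(S_i')-l_{q,g}(S_i)\big).$$
For each support point $x\ne*$, keep only the first $i$ with $(S_i,S_i')=(*,x)$. Such an index exists with probability at least $1-(1-\frac1{8n})^n\ge1-e^{-1/8}$. Since $l_{q,g}(*)=0$, (F2) bounds the right side below, up to an arbitrarily small error, by
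$$(1-e^{-1/8})\frac{(V-1)\rho(w)}n\ge\frac{1-e^{-1/8}}2R_l(w).$$
Finally, $(1-e^{-1/8})/4>1/40$. ∎

## D PROOFS OF THEOREMS 3 AND 4

### D.1 Upper bound in Theorem 3

Fix $X_0=\{x_1,\dots,x_n\}$. By boundedness, we can round all reconstructions to a finite set $Y_0$ while changing their losses on $X_0$ by an arbitrarily small amount. On $X_0\times Y_0$, write $l=a+k+r$, where $a$ depends only on $x$. By (F4), every $q$ and $g$ satisfy
$$\sum_i\sigma_il_{q,g}(x_i)\le\sum_i\sigma_ia(x_i)+n\|r\|_\infty+K_G\gamma_2(k)\,\mathbb E_u\Big\|\sum_i\sigma_iu_{x_i}q(\cdot|x_i)\Big\|_1,$$
because $z\mapsto s_{g(z)}$ is bounded by one.

The first term has mean zero. For fixed $u$, the signs $\sigma_iu_{x_i}$ are independent and uniform. The expected supremum over $q$ and $g$ is therefore at most $n\|r\|_\infty+K_G\gamma_2(k)\sqrt{V(\mathcal Q)n}$. Minimize over $a$ and $k$, and apply (F1) with $2K_G<4$.

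### D.2 Lower bound in Theorem 3

Assume $\kappa_l(t)>0$. Choose $X_0,Y_0$ for which the minimum in (2) is some $\kappa_0>\frac{12}{13}\kappa_l(t)$. That minimum is a seminorm of the matrix $l$. It vanishes on functions of $x$ alone and is dominated by both $\|\cdot\|_\infty$ and $t\gamma_2$. By the Hahn–Banach theorem, there is a matrix $\Gamma$, with rows $\Gamma_x$, such that
$$\langle\Gamma,l\rangle=\kappa_0,\qquad\sum_y\Gamma_{xy}=0,\qquad\|\Gamma\|_1\le1,\qquad\gamma_2^*(\Gamma)\le t.$$
Take $\alpha$ from (F5).

**The encoders.** Let $n\ge6(|X_0|+1)/t^2$. Choose integers $n_x$ with sum $n$ such that $p_x=n_x/n$ satisfies
$$3p_x>\alpha_x+\|\Gamma_x\|_1.$$
This is possible because the right sides sum to at most two and $n\ge3|X_0|$. Choose probability vectors $b_x$ on $Y_0$ with $b_x(y)>|\Gamma_{xy}|/(3p_x)$ for all $y$.

Create $n$ pairs of inputs $(j,+1),(j,-1)$. Both members of pair $j$ are copies of a *type* $x(j)\in X_0$, and $n_x$ pairs have type $x$. Take $\mathcal Z=Y_0$. For $\omega\in\{\pm1\}^n$, define
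$$q_\omega(\cdot\mid(j,s))=b_{x(j)}+s\,\omega_j\frac{\Gamma_{x(j)}}{3p_{x(j)}}.$$
On all other inputs, let every $q_\omega$ be uniform.

These are strictly positive probability vectors. They are softmax encoders for an orthonormal codebook, with $f(x)=(2\beta)^{-1}(\log q_\omega(y|x))_y$. Let $\mathcal Q=\{q_\omega\}$.

**Their dimension.** Fix $m$ inputs. The part of their signed sum that does not depend on $\omega$ involves at most $|X_0|+1$ distinct probability vectors. Its expected norm is therefore at most $\sqrt{(|X_0|+1)m}$.

Let $d_j$ be the sum of $s\sigma_i$ over the inputs $i$ of the form $(j,s)$. Then $\mathbb E\sum_jd_j^2\le m$. The remaining part of the signed sum is $\Gamma^\top h$, where
$$h_x=\frac1{3p_x}\sum_{j:\,x(j)=x}\omega_jd_j.$$
By Cauchy–Schwarz and $\alpha_x\le3p_x$, every $\omega$ satisfies $\sum_x\alpha_xh_x^2\le\frac n3\sum_jd_j^2$. Now (F5) gives
$$\sqrt{V(\mathcal Q)}\le\sqrt{|X_0|+1}+t\sqrt{n/3}\le t\sqrt n.$$

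**Their risk.** We use Assouad's argument. Let $g$ be the identity on $Y_0$. For uniform $\tau\in\{\pm1\}^n$, let $\mathcal D_\tau$ be uniform on $\{(j,\tau_j):j\in[n]\}$. Put $c_x=\sum_y\Gamma_{xy}l(x,y)/(3p_x)$. Then
$$L(q_\omega,g)-\min_{q\in\mathcal Q}L(q,g)=\frac1n\sum_j\big(\tau_j\omega_jc_{x(j)}+|c_{x(j)}|\big).$$

Every summand is nonnegative. Pair $j$ is absent from the sample with probability $(1-1/n)^n\ge1/4$. On that event, $\tau_j$ is uniform and independent of the learned $\omega_j$. Averaged over $\tau$, the excess risk of any algorithm is thus at least
$$\frac14\sum_xp_x|c_x|\ge\frac{\langle\Gamma,l\rangle}{12}>\frac{\kappa_l(t)}{13}.$$
The expected excess risk of an empirical risk minimizer is at most its expected generalization gap. The same lower bound therefore holds for $\mathrm{gen}(n,\mathcal Q)$. ∎

### D.3 Proof of Theorem 4

Condition on $\tilde X$. Round the reconstructions and write $l=a+k+r$ on its $2n$ entries, as in D.1. The conditional gap is
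$$\mathbb E[l(\tilde X_N,\hat g(Z))\mid T=0]-\mathbb E[l(\tilde X_N,\hat g(Z))\mid T=1].$$
The contribution of $a$ is zero, and that of $r$ is at most $2\|r\|_\infty$ in absolute value.

Expand $k$ by (F4), and fix $u$ and $s$. Let $\nu_0,\nu_1$ be the laws of $(Z,u_N)$ given $(\hat q,U)$ and $T=0,1$. Conditioning further on $\hat g$ does not change them. Since $|u_Ns_{\hat g(Z)}|\le1$, this term contributes at most $\mathbb E\|\nu_0-\nu_1\|_1$ in absolute value. The bit $T$ is uniform given $(\hat q,U)$, so Pinsker's inequality gives
$$\mathbb E\|\nu_0-\nu_1\|_1\le\sqrt{8\,I^{\tilde X}(T;Z,u_N\mid\hat q,U)}.$$
Maximize over $u$, use $\sqrt8K_G<6$, and minimize over $a$ and $k$. The function $\kappa_l$ is nondecreasing and concave, being an increasing directed limit of such functions. Jensen's inequality over $\tilde X$ proves the first claim.

For the second claim, the information about a uniform bit is at most $\frac12\mathbb E\|\nu_0-\nu_1\|_1$. Split $\nu_0-\nu_1$ according to the supersample column and the value of $u$. Each of the four parts is $1/n$ times a signed sum of at most $n$ encoder outputs, with independent uniform signs given by $U$. Each has expected norm at most $\sqrt{V(\mathcal Q)/n}$. ∎

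## E PROOF OF COROLLARY 1

We start with a consequence of Theorem 3. Suppose that Assumption 1 holds and the stochastic price is less than $M$. Taking $t=(2M)^{-1/2}$ and $n$ large gives $\kappa_l(t)\le13\varepsilon<1/6$. On any finite sets, we can thus approximate $l$ within $1/6$ by $a+k$ with $\gamma_2(k)\le1/t$. Since $\|k\|_\infty\le\gamma_2(k)$, we also have $|a|\le2+1/t$. Hence
$$\text{every finite submatrix of }l\text{ is within }\tfrac16\text{ of a matrix with }\gamma_2\le C\sqrt M.\tag{8}$$

### E.1 Squared Hilbert distances

Translate $\psi$ so that $\|\psi\|\le1$. Take $a(x)=\|\psi(x)\|^2$ and
$$k(x,y)=\big\langle(1,\psi(x)),\,(\|\psi(y)\|^2,-2\psi(y))\big\rangle.$$
Then $\kappa_l(t)\le\sqrt{10}\,t$, and Theorem 3 gives the constant $13$.

For the squared loss on the ball of radius $1/2$ about the origin, choose $q$ and a set $B$ that nearly maximize $(q_{\mathcal D}-q_S)(B)$. Let the decoder output $\pm y$ on $B$, with $\|y\|=1/2$ and one random sign, and zero elsewhere. Averaged over the sign, its loss is $\|x\|^2+q(B|x)/4$. Therefore
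$$\mathrm{gen}(n,\mathcal Q)\ge\tfrac18\,\mathbb E\sup_q\|q_S-q_{\mathcal D}\|_1.$$
Together with (3) and $V(\mathcal Q)\ge1$, this proves the stated equivalence.

### E.2 Maximum-coordinate error

**Deterministic encoders.** We have $l(x,y)=\int_0^1\mathbb 1\{\|x-y\|_\infty>r\}\,dr$, and cubes have VC dimension at most $2d$. So $R_l(m)\le C\sqrt{d/m}$.

For the converse, take $x_i=\frac12(\mathbf 1+e_i)$ and $y\in\{\frac14,\frac12\}^d$. Then $l(x_i,y)=1-y_i$, so $R_l(d)\ge1/8$. Theorem 1 gives a gap of at least $1/320$ at $n=dV$. The price is therefore $\Theta(d)$.

**Stochastic encoders.** We use a known fact. For fixed $\eta\in(0,1/2)$, the least $\gamma_2$ norm of a matrix entrywise within $\eta$ of $(\mathbb 1\{A\cap B\ne\emptyset\})_{A,B\subset[d]}$ is $e^{\Theta(\sqrt d)}$. The lower bound is the approximate trace norm bound of Razborov (2003). The upper bound follows from the disjointness protocol of Aaronson & Ambainis (2005) and the factorization bound of Linial & Shraibman (2009).

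For $A,B\subset[d-1]$, let $x=\frac12(\mathbf 1+\mathbf 1_{A\cup\{d\}})$ and $y=\frac12(\mathbf 1-\mathbf 1_B)$. Then
$$l(x,y)=\tfrac12+\tfrac12\mathbb 1\{A\cap B\ne\emptyset\}.$$
By (8), the price is at least $e^{\Omega(\sqrt d)}$.

For the upper bound, put $m=\lceil16/\varepsilon\rceil$. The loss is within $1/m$ of
$$\frac1m\sum_{r=1}^m\mathbb 1\big\{\,|\lfloor mx_i\rfloor-\lfloor my_i\rfloor|\ge r\text{ for some }i\big\}.$$
Each indicator tests whether two subsets of $[d]\times\{0,\dots,m\}$ intersect, one determined by $x$ and the other by $y$. Approximating each within $1/m$ gives $\kappa_l(t)\le2/m+te^{C_\varepsilon\sqrt d}$. Theorem 3 completes the proof.

### E.3 Excess distortion

Intervals have VC dimension two, so $R_l(m)\le C/\sqrt m$ and the deterministic price is bounded.

The loss is right-continuous in $x$, so Assumption 1 holds. For $i,j\in[m]$, we have $l(1+i/m,\,j/m)=\mathbb 1\{i\ge j\}$. If the stochastic price were finite, subtracting $1/2$ from the matrices in (8) would realize these sign patterns by unit vectors with a margin bounded below independently of $m$. The optimal margin is $\Theta(1/\log m)$ (Forster et al., 2003), which is a contradiction. ∎

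## F PROOF OF THEOREM 5

Fix the learned model. Draw $X\sim\mathcal D$ and $Z\sim\hat q(\cdot|X)$, and maximally couple $Z$ with $Z'\sim\hat p$. Then $(X,\hat g(Z'))$ couples $\mathcal D$ with $\hat g\#\hat p$. Since $0\le l\le1$,
$$\mathrm{OT}_l(\mathcal D,\hat g\#\hat p)\le L(\hat q,\hat g)+\Pr(Z\ne Z')\le L(\hat q,\hat g)+\tfrac12\|\hat q_S-\hat p\|_1+\tfrac12\|\hat q_S-\hat q_{\mathcal D}\|_1.$$
Take expectations, and apply (1) and the definition of $\mathrm{gen}(n,\mathcal Q)$. ∎
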